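# Optimal Trade-off Between Broadcasts, Bits and Time in Distributed Generalized Nash Equilibrium Seeking for Regular Aggregative Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how accurately a generalized Nash equilibrium (GNE) of an aggregative game can be computed with event-triggered, compressed communication. We consider $N$ players on a connected undirected graph, with compact convex decision sets in $\mathbb R^d$ and a convex coupling constraint that has a Slater point. Each cost is convex in its player's decision and has a Lipschitz gradient in that decision. We give a deterministic algorithm that converges to an exact GNE without monotonicity, even with one-bit messages and arbitrarily rare triggers. We then study regular games: each cost is strongly convex in its player's decision, and the optimality system has finitely many solutions and an error bound. For a fixed graph, dimension and sufficiently large regularity constant, the smallest worst-case error attainable with $T$ broadcasts of $b$ bits in $K\ge T$ iterations is
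$$\big(b+\log_2(K/T)\big)^{-(1+o(1))\,T/(d\nu)}$$
as $T$ and $b+\log_2(K/T)$ tend to infinity. Here $\nu$ is $N-1$ plus the least number of cut vertices left after adding at most one edge to the graph. Our algorithm attains this error. The lower bound covers all randomized algorithms, including those that signal through silence. Only communication is counted, not local computation.

## I. Introduction

In demand response, vehicle charging and congestion control, each participant's cost depends on its own decision and on the population average. Capacity limits constrain that average, and the natural solution concept is the generalized Nash equilibrium (GNE). Distributed GNE seeking for such games was developed in [2], [3]. Linear convergence under affine coupling constraints was obtained in [4], [5], with real-valued messages at every iteration.

Compression shortens the messages, and event triggering makes them rarer. For games without coupling constraints, [6], [7] prove linear convergence with compressed or finite-bit messages under strong-monotonicity-type conditions, while [8], [9] combine compression with triggering. Zhao, Xie, Wu, Yi and Ren [1] bring both tools to constrained aggregative games. Their Theorem 1 asserts almost sure convergence, with no rate and no bound on the number of triggers. The best guarantee we know for finite-bit equilibrium seeking with Lipschitz gradients is linear convergence, which gives $O(\log(1/\varepsilon))$ broadcasts for accuracy $\varepsilon$. These results leave open how much triggering and compression can save together.

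The question is delicate because transmission times carry information. This effect has been quantified in distributed computing [10], [11] and in control [12]. Interaction matters too. The closest lower bound we know is due to Assadi, Karpov and Zhang [13]: two parties need $\Omega(n^{1/r}/r^2)$ bits to locate the crossing of two curves among $n$ positions in $r$ rounds. That result involves neither timing nor a network.

We make the following contributions.

1. For convex games with Lipschitz gradients and a Slater point, we give an algorithm that converges deterministically to an exact GNE. It needs no monotonicity, and its number of broadcasts can grow arbitrarily slowly (Theorem 1).
2. For regular games (Definition 2), we prove explicit rates. For example, $O(\log K)$ one-bit broadcasts in $K$ iterations give error $K^{-(1/d-o(1))\log\log K}$ (Theorem 1). If each cost is strongly convex in its player's decision, regularity holds for almost every perturbation that keeps a Slater point (Lemma 2).
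3. We prove a worst-case lower bound for all randomized event-triggered algorithms, on every connected graph (Theorem 2). For a fixed graph, dimension and sufficiently large regularity constant, it matches our algorithm in the leading constant of the exponent (Corollary 1).

Several tools are borrowed. Subdivision with exclusion is classical in interval analysis. Our code follows the Kolmogorov–Tikhomirov entropy bound for Lipschitz functions, and our schedule extends the $st$-numbering of Lempel, Even and Cederbaum. The hard games encode tree pointer jumping [14]. We analyze them with the density-restoring partition of Göös, Pitassi and Watson [15], which Mao, Yang and Zhang [16] applied to two-party pointer chasing.

Section II sets up the problem, and Section III states the algorithm and both bounds. Section IV works through an example, Section V concludes, and the Appendix contains the proofs.

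*Notations:* Logarithms have base 2, and $\|\cdot\|$ is the Euclidean norm. For a closed convex set $S$, $\Pi_S$ is the projection and $\mathcal N_S(x)$ is the normal cone, which is empty if $x\notin S$. The letter $c$ denotes sufficiently large constants that depend only on $N$, $d$ and the parameters $R,\kappa$ below. Its value may change between occurrences.

## II. Preliminaries and Problem Formulation

### A. Problem Formulation

Let $\mathcal V=\{1,\dots,N\}$ with $N\ge2$. Player $i$ chooses $x_i$ in a nonempty compact convex set $\Omega_i\subset\mathbb R^d$. Write $\mathbf x=(x_1,\dots,x_N)\in\Omega=\prod_i\Omega_i$ and $\bar x=\frac1N\sum_ix_i$.

*Problem 1:* Given the other decisions, player $i$ minimizes $J_i(x_i,\bar x)$ over $x_i\in\Omega_i$ subject to $g(\bar x)\le0$.

**Definition 1.** A profile $\mathbf x$ is a GNE if every $x_i$ solves Problem 1.

Put $\mathcal C=\{y:g(y)\le0\}$ and $F_i(x,y)=\nabla_xJ_i(x,y)+\frac1N\nabla_yJ_i(x,y)$. The pseudo-gradient is $F(\mathbf x)=(F_i(x_i,\bar x))_{i\in\mathcal V}$.

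**Assumption 1.** Each $J_i$ is continuously differentiable, and on $\Omega_i\times\mathbb R^d$,
$$\|F_i(x,y)-F_i(x',y')\|\le G(\|x-x'\|+\|y-y'\|).$$
For some $\mu\ge0$ and all $\sigma\in\mathbb R^d$, the function $x\mapsto J_i(x,\sigma+x/N)$ is $\mu$-strongly convex on $\Omega_i$. The case $\mu=0$ is ordinary convexity.

**Assumption 2.** The function $g:\mathbb R^d\to\mathbb R$ is convex, and some $\hat{\mathbf x}\in\Omega$ has an average $\hat y$ with $g(\hat y)<0$.

Since $g$ need not be smooth, several constraints can be combined by taking their maximum. Player $i$ can form, from its own data, the closed set
$$E_i=\{(x,y,p)\in\mathbb R^{3d}:\ -F_i(x,y)-p\in\mathcal N_{\Omega_i}(x),\ \ p\in\mathcal N_{\mathcal C}(y)\}.$$
A triple $z=(\mathbf x,y,p)$ is a *Karush–Kuhn–Tucker (KKT) point* if $y=\bar x$ and $(x_i,y,p)\in E_i$ for all $i$. Let $Z$ be the set of KKT points. Their $\mathbf x$-components form the set $\mathcal X^*$ of *variational* GNEs.

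**Lemma 1.** Under Assumptions 1 and 2, $Z$ is nonempty and compact, and every point of $\mathcal X^*$ is a GNE.

Throughout, the players know a number $R\ge2$ such that $[-R,R]^d$ contains every $\Omega_i$ and every KKT multiplier $p$. This corresponds to the multiplier bound used in [1]. Define the residual
$$\rho(z)=\max\Big\{\max_i\|x_i-\Pi_{\Omega_i}[x_i-F_i(x_i,y)-p]\|,\ \|y-\Pi_{\mathcal C}[y+p]\|,\ \|y-\bar x\|\Big\}.$$

**Definition 2.** A game is *$\kappa$-regular* if Assumptions 1 and 2 hold with $G\le\kappa$ and $\mu\ge1/\kappa$, the set $Z$ has at most $\kappa$ points, and
$$\operatorname{dist}(z,Z)\le\kappa\rho(z)\qquad\text{for all }z\in\Omega\times[-R,R]^{2d}.\tag{1}$$
It is *regular* if it is $\kappa$-regular for some $\kappa$.

Regularity does not require $F$ to be monotone. It is also generic, by a standard Sard-type argument.

**Lemma 2.** Let Assumption 1 hold with $\mu>0$, and let $g$ be convex. For almost every $(a_0,\dots,a_N)\in\mathbb R^{(N+1)d}$, the game with costs $J_i+\langle a_i,x_i\rangle$ and constraint $g(\bar x-a_0)\le0$ is regular whenever it satisfies Assumption 2.

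Both lemmas are proved in Appendix A.

*Remark 1.* In [1], convexity of $J_i$ is stated with the aggregate frozen. We use convexity in the player's actual decision, which is what makes KKT points equilibria. We also make convexity of $g$ explicit; [1] uses a Slater point and leaves nonconvex constraints to future work.

### B. Graph Theory

**Assumption 3.** The players communicate over a connected undirected graph $\mathcal G$ on $\mathcal V$.

For $s,t\in\mathcal V$, let $D(s,t)$ be the set of vertices $v$ such that some component of $\mathcal G-v$ contains neither $s$ nor $t$. Define
$$\nu=N-1+\min_{s,t}|D(s,t)|.\tag{2}$$
Since $D(s,t)\subseteq D(s,s)$, the minimum is attained with $s\ne t$. In that case $D(s,t)$ is the set of cut vertices of $\mathcal G$ with the edge $st$ added. Thus $\nu=N-1$ for paths and 2-connected graphs, and $\nu=N$ for stars with at least three leaves.

A *sweep* is a sequence $(v_0,\dots,v_m)$ that contains every player and has two properties. Each entry except the first is adjacent to an earlier entry, and each entry except the last is adjacent to a later entry. The reverse of a sweep is a sweep.

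**Lemma 3.** Under Assumption 3, there is a sweep with $m\le\nu$.

*Proof.* See Appendix B. ∎

One such sweep is fixed in advance and known to all players.

### C. Compression Method

Halving every side of $[-R,R]^{3d}$ a total of $h$ times produces the closed *cells* of depth $h$. Each cell has $8^d$ children. A cell is *$i$-active* if it meets $E_i$.

Players transmit forests of cells whose roots and height the receiver already knows. A forest is encoded level by level. Every cell above the bottom level contributes an $8^d$-bit mask of its children in the forest. This code is self-delimiting. It is short because $E_i$ is at most $d$-dimensional in the following sense.

**Lemma 4.** In a $\kappa$-regular game, a cell of depth $h$ has at most $c2^{dl}$ descendants of depth $h+l$ that are $i$-active.

*Proof.* See Appendix C. ∎

### D. Event-Triggered Mechanism

**Definition 3.** In a *$b$-bit event-triggered algorithm*, with $b\ge1$, each player at each iteration $k=1,2,\dots$ either stays silent or broadcasts a $b$-bit word. Its neighbors observe the word, the sender and the iteration. Player $i$ may base this choice arbitrarily on $J_i$, $\Omega_i$, $g$, $\mathcal G$, $R$, private or shared random bits, and its observations before iteration $k$. It then receives the words of iteration $k$ and selects a decision $x_{i,k}$. We write $T_K$ for the total number of broadcasts in the first $K$ iterations.

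This model includes the algorithm of [1] with a finite-bit quantizer.

Our algorithm groups iterations into *frames* of length $2^w$, each owned by one player. An owner with no pending message stays silent. Otherwise it triggers once and conveys the next $b+w$ bits of its message: $b$ bits in the word, and $w$ bits in the position of the trigger. The final part of a message is padded if necessary.

## III. Main Results

### A. Algorithm Design

Subdivide $[-R,R]^{(N+2)d}$ dyadically in the same way. A cube of depth $h$ has the form $Q=Q^1\times\dots\times Q^N\times Q^y\times Q^p$. Its *$i$-cell* is $Q^i\times Q^y\times Q^p$. We call $Q$ a *candidate* if its $i$-cell is $i$-active for every $i$ and
$$Q^y\cap\tfrac1N(Q^1+\dots+Q^N)\ne\emptyset.\tag{3}$$
Every cube containing a KKT point is a candidate, and so is the parent of a candidate. Let $\mathcal A_i(h)$ be the set of $i$-cells of the candidates of depth $h$. Order the cubes of each depth lexicographically by their sequences of child indices, and let $Q_h$ be the first candidate of depth $h$.

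Choose integers $0\le w_1\le w_2\le\cdots$ and set
$$B_n=b+w_n,\qquad l_n=\max\Big\{1,\Big\lfloor\frac{\log B_n-\sqrt{\log B_n}}{d}\Big\rfloor\Big\},\qquad h_n=l_1+\dots+l_n,\tag{4}$$
with $h_{-1}=h_0=0$. The sequence $l_n$ is nondecreasing.

Time is divided into *cycles*. Cycle $n$ consists of $\nu$ frames of length $2^{w_n}$. Odd cycles use the fixed sweep, and even cycles use its reverse. All entries except the last own one frame each, in order, and any remaining frames are idle.

The computation proceeds in *stages*. Stage $n$ uses the sweep and the cycles of the same parity as $n$, and it may occupy several such cycles.

> **Algorithm 1: Event-Triggered GNE Seeking by Subdivision**
>
> **Input:** $b$, $R$, the sweep and the sequence $(w_n)$. Each player starts at any point of $\Omega_i$.
>
> **For** stage $n=1,2,\dots$:
>
> 1. The first entry forms the *header*. It lists $\mathcal A_i(h_{n-1})$ for every $i$ and marks the $i$-cell of $Q_{h_{n-1}}$.
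> 2. On obtaining the header, player $i$ moves to a point of $\Omega_i\cap Q^i_{h_{n-1}}$. It forms its *report*, the forest of $i$-active descendants of $\mathcal A_i(h_{n-1})$ down to depth $h_n$.
> 3. Every entry waits for the stage-$n$ messages of all earlier adjacent entries. Unless it is last, it then sends the header and all stage-$n$ reports it holds, including its own.
> 4. The last entry computes all candidates of depths $h_{n-1}+1,\dots,h_n$. It is the first entry of the next stage.

In the header, $\mathcal A_i(h_{n-1})$ is encoded through the forest $\bigcup_{h=h_{n-2}}^{h_{n-1}}\mathcal A_i(h)$, whose roots are known from the previous header. One extra bit per bottom cell gives the marks, and $N$ bits indicate which reports follow.

Every entry except the last has a later neighbor that waits for it. Hence all reports reach the last entry, and stages do not overlap. The candidates in step 4 are exactly the cubes that satisfy (3) and whose $N$ cells appear in the reports.

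### B. Convergence Analysis

**Lemma 5.** In a $\kappa$-regular game, every candidate of depth $h$ lies in a ball of radius $c2^{-h}$ around a KKT point. Every message of stage $n$ has at most $c2^{dl_n}$ bits.

*Proof.* See Appendix C. ∎

For integers $K\ge T\ge1$, put
$$\beta=\log\big(1+b+\log(K/T)\big)\ge1.$$

**Theorem 1.** Let Assumptions 1–3 hold, and let $b\ge1$.

1. For every choice of $(w_n)$, the decisions $\mathbf x_k$ of Algorithm 1 converge to some $\mathbf x^*\in\mathcal X^*$. Given any unbounded nondecreasing function $f\ge\nu$, one can choose $(w_n)$ so that $T_K\le f(K)$ for all $K$.
2. Suppose that the game is $\kappa$-regular and $K\ge T\ge c$. Take $w_n=\lfloor\log(K/T)\rfloor$. Halt after a suitable number of stages, which depends only on $K,T,b,\nu,N,d,R,\kappa$. Then $T_K\le T$ and
$$\log\frac1{\operatorname{dist}(\mathbf x_K,\mathcal X^*)}\ge\max\Big\{\frac{T\beta}{c},\ \frac{T\beta}{d\nu}-c\big(T\sqrt\beta+\beta\big)\Big\}.\tag{5}$$
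3. Suppose that the game is regular, and take $w_n=n$. Then $T_K\le\nu\log(K+1)$ for all $K$, and as $K\to\infty$,
$$\|\mathbf x_K-\mathbf x^*\|\le K^{-(1/d-o(1))\log\log K}.$$

*Proof.* See Appendix D. ∎

*Remark 2.* Parts 1 and 3 require no knowledge of $G$, $\mu$ or $\kappa$. The theorem counts communication only. Players must test whether cells meet $E_i$ and must compute candidates, and our constants grow exponentially with $d$.

*Remark 3.* The privacy estimate in [1, Theorem 2] concerns one iteration at a time, and it can be retained as follows. Fix $\delta\in(0,1)$, and let an owner that is about to trigger skip its frame with probability $1-\delta$. Given the past, it is silent with probability at least $1-\delta$ under any cost function, which gives $(0,\delta)$-privacy for that iteration. All stages still finish almost surely, so the limit is unchanged. We claim no privacy for the complete transcript.

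### C. Optimality Analysis

**Theorem 2.** Let Assumption 3 hold. There are constants $\kappa_0$ and $c$, depending only on $N,d,R$, with the following property. For all $b\ge1$, all $K\ge T\ge1$ and every randomized $b$-bit event-triggered algorithm, there is a $\kappa_0$-regular game with a unique GNE $\mathbf x^*$ such that
$$\mathbb P\Big\{T_K\le T\ \text{ and }\ \log\frac1{\|\mathbf x_K-\mathbf x^*\|}\ge\frac{T\beta}{d\nu}+c\big(T\sqrt\beta+\beta\big)\Big\}\le2^{-T}.\tag{6}$$
This game has $C^\infty$ costs and a $\frac12$-strongly monotone pseudo-gradient.

*Proof.* See Appendix E. ∎

Fix $\kappa\ge\kappa_0$. Call $\varepsilon$ *attainable* if some algorithm, on every $\kappa$-regular game, has probability at least $1/2$ of satisfying $T_K\le T$ and placing $\mathbf x_K$ within $\varepsilon$ of a GNE. Let $\varepsilon^*(K,T,b)$ be the infimum of the attainable values. Combining (5) and (6) gives the trade-off.

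**Corollary 1.** For $\kappa\ge\kappa_0$, $b\ge1$ and $K\ge T\ge c$,
$$\frac{T\beta}{c}\le\log\frac1{\varepsilon^*}\le cT\beta,\qquad\Big|\log\frac1{\varepsilon^*}-\frac{T\beta}{d\nu}\Big|\le c\big(T\sqrt\beta+\beta\big).$$

Thus word length and waiting time enter only through $b+\log(K/T)$. While this sum is bounded, linear convergence has the optimal order. When it grows, $o(\log(1/\varepsilon))$ broadcasts suffice. For example, with $K=\lceil1/\varepsilon\rceil$ and any $1\le b\le\log(1/\varepsilon)$, the optimal number of broadcasts as $\varepsilon\to0$ is
$$\big(d\nu+o(1)\big)\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}.\tag{7}$$
In this regime, one-bit words are as good as $\log(1/\varepsilon)$-bit words to leading order.

*Remark 4.* Optimality is in the worst case over games with Lipschitz gradients, the smoothness class of [1]. The hard games depend on $K,T,b$, and their coupling constraint is inactive. Narrower classes, such as quadratic games, may be solved faster.

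## IV. Example

We apply the theory to the electricity market of [1]; no numerical experiment is reported. Five users on a ring choose $x_i\in[30,50]$ subject to $\bar x\le40$, with costs
$$J_i(x,y)=(x-s_i)^2+0.05(5y+9)x,\qquad s=(56,60,42,57,54).$$
Here $F_i(x,y)=2.05x+0.25y+0.45-2s_i$, so $F$ is strongly monotone. The unique KKT point has $y=40$, $p=15.925$ and
$$\mathbf x^*\approx(41.768,\ 45.671,\ 30,\ 42.744,\ 39.817).$$
This is the variational GNE. The game has other GNEs, and [1] reports a different profile.

The residual $\rho$ is continuous and piecewise affine with a single zero, so (1) holds. Since $d=1$ and $\nu=4$, Theorem 1 gives error $K^{-(1-o(1))\log\log K}$ with at most $4\log(K+1)$ one-bit broadcasts in the whole network.

## V. Conclusion

Convex aggregative games with Lipschitz gradients and a Slater point can be solved in the limit with arbitrarily rare one-bit broadcasts, without monotonicity. For regular games with a fixed graph and dimension, we determined the worst-case trade-off among accuracy, broadcasts, word length and time, including the leading constant of the exponent. It remains open whether this exponent can be reached with constants and local computation polynomial in $d$. The exact second-order term is also open.

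## VI. Appendix

### A. Proofs of Lemmas 1 and 2

*Lemma 1.* The feasible set $\{\mathbf x\in\Omega:\bar x\in\mathcal C\}$ is nonempty, compact and convex. A variational inequality with a continuous map on such a set has a solution [17, Cor. 2.2.5]. By convexity in the own decision, each solution for the map $F$ is a GNE.

Since $\hat y$ is interior to $\mathcal C$, the normal cone of the feasible set is $\mathcal N_\Omega(\mathbf x)+\{(p,\dots,p):p\in\mathcal N_{\mathcal C}(\bar x)\}$. Hence the solution set is $\mathcal X^*$.

Suppose that $\mathcal C$ contains the ball of radius $r>0$ around $\hat y$. At a KKT point,
$$Nr\|p\|\le N\langle p,\bar x-\hat y\rangle\le\sum_i\langle F_i(x_i,\bar x),\hat x_i-x_i\rangle.$$
The right side is bounded on $\Omega$, so the closed set $Z$ is compact. ∎

*Lemma 2.* We use Robinson's normal map [18]. For $\zeta=(v,u_1,\dots,u_N)$, put $x_i=\Pi_{\Omega_i}u_i$ and $p=v-\Pi_{\mathcal C}v$. Define
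$$\Psi_0(\zeta)=\bar x-\Pi_{\mathcal C}v,\qquad\Psi_i(\zeta)=-F_i(x_i,\bar x)-p-(u_i-x_i).$$
The Lipschitz map $\zeta\mapsto(\mathbf x,\Pi_{\mathcal C}v+a_0,p)$ is a homeomorphism from $\Psi^{-1}(a)$ onto the KKT set of the perturbed game.

The map $\Psi$ is Lipschitz from $\mathbb R^{(N+1)d}$ to itself. By Rademacher's theorem and the area formula [19], the points where it lacks an invertible derivative have a null image. Take $a$ outside this image.

Near each $\zeta^*\in\Psi^{-1}(a)$, the quantity $\|\Psi(\zeta)-a\|$ is at least a positive multiple of $\|\zeta-\zeta^*\|$. So $\Psi^{-1}(a)$ is discrete, and it is finite by Lemma 1. By compactness, $\operatorname{dist}(\zeta,\Psi^{-1}(a))=O(\|\Psi(\zeta)-a\|)$ on bounded sets.

Now let $z=(\mathbf x,y,p)\in\Omega\times[-R,R]^{2d}$ have residual $\rho$ in the perturbed game. Set $u_i=x_i-F_i(x_i,y)-a_i-p$ and $v=y-a_0+p$. These range over a bounded set. The vectors $\Pi_{\Omega_i}u_i$, $\Pi_{\mathcal C}v+a_0$ and $v-\Pi_{\mathcal C}v$ are within $\rho$ of $x_i$, $y$ and $p$, respectively. Therefore $\|\Psi(\zeta)-a\|=O(\rho)$, and (1) follows. ∎

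### B. Proof of Lemma 3

Take $s\ne t$ attaining (2), and begin with a simple path from $s$ to $t$. While some players are missing from the sequence, let $C$ be a component of the subgraph they induce.

Suppose that $C$ has two distinct neighbors $v,v'$ in the sequence, with an occurrence of $v$ before one of $v'$. Take a path from $v$ to $v'$ with nonempty interior in $C$. Insert that interior, in order, directly after this occurrence of $v$.

Otherwise $C$ has exactly one neighbor $v$ in the sequence, and then $v\in D(s,t)$. If $v$ occurs only once, replace it by two consecutive copies. Insert a neighbor $u\in C$ of $v$ between the two copies.

Both operations preserve the two adjacency properties and add a new player. Only members of $D(s,t)$ are repeated, each at most once. The final sequence therefore has at most $N+|D(s,t)|=\nu+1$ entries. ∎

### C. Proofs of Lemmas 4 and 5

*Lemma 4.* We use a variant of Minty's parametrization of monotone graphs. Put $\sigma=y-x/N$, and let $\Delta$ denote differences between two points of $E_i$. Monotonicity of $\mathcal N_{\Omega_i}$ gives $\langle\Delta F_i+\Delta p,\Delta x\rangle\le0$. With Assumption 1, this yields
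$$\mu\|\Delta x\|^2+\langle\Delta p,\Delta x\rangle\le G\|\Delta\sigma\|\|\Delta x\|.$$
Consequently, with $\eta=G^2/(4\mu)$,
$$\mu\|\Delta x\|\le G\|\Delta\sigma\|+\|\Delta p\|,\qquad\langle\Delta p,\Delta x\rangle\le\eta\|\Delta\sigma\|^2.$$
Since $\langle\Delta p,\Delta y\rangle\ge0$, we obtain $\langle\Delta p,\Delta\sigma\rangle\ge-\eta\|\Delta\sigma\|^2$.

Consider the linear map $\pi(x,y,p)=p+(1+\eta)\sigma\in\mathbb R^d$. It satisfies $\langle\Delta\pi,\Delta\sigma\rangle\ge\|\Delta\sigma\|^2$. Hence $\|\Delta\sigma\|\le\|\Delta\pi\|$ and $\|\Delta p\|\le(2+\eta)\|\Delta\pi\|$, so
$$\|(\Delta x,\Delta y,\Delta p)\|\le c\|\Delta\pi\|.$$

The image under $\pi$ of a cell of depth $h$ is covered by $c2^{dl}$ sets of diameter $2^{-h-l}$. The preimage in $E_i$ of each such set has diameter at most $c2^{-h-l}$. It therefore meets at most $c$ cells of depth $h+l$. ∎

*Lemma 5.* Let $Q$ be a candidate of depth $h$. Its $d$-dimensional factors have diameter $r=2R\sqrt d\,2^{-h}$. Choose $(x_i,y_i,p_i)\in E_i$ in its $i$-cell, and put $z=(\mathbf x,y_1,p_1)\in Q$.

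We have $\|y_i-y_1\|\le r$ and $\|p_i-p_1\|\le r$, while (3) gives $\|y_1-\bar x\|\le2r$. Thus $\rho(z)\le(G+2)r$, and (1) proves the first claim. Since $|Z|\le\kappa$, it follows that $|\mathcal A_i(h)|\le c$ for all $h$.

The header of stage $n$ therefore has at most $cl_n$ bits. By Lemma 4, each report has at most $c\sum_{l<l_n}2^{dl}\le c2^{dl_n}$ bits. ∎

### D. Proof of Theorem 1

*Part 1.* Candidates exist at every depth by Lemma 1. Messages are finite, so every stage ends.

The parent of $Q_{h+1}$ is a candidate and hence does not precede $Q_h$. Taking ancestors preserves lexicographic order. For fixed $h'$, the depth-$h'$ ancestor of $Q_h$ is therefore nondecreasing in $h$, and so it is eventually constant.

These limiting ancestors are nested candidates. They shrink to a point $z^*$, and $Q_h\to z^*$. Closedness of the sets $E_i$ and condition (3) give $z^*\in Z$. Step 2 then gives $\mathbf x_k\to\mathbf x^*$.

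During cycle $n$ we have $T_K\le\nu n$. To obtain $T_K\le f(K)$, choose $w_n$ so large that $f\ge\nu(n+1)$ when cycle $n+1$ begins.

*Part 2.* Here $B_n=B$ and $l_n=l$ are constant, and $\beta-2\le\log B\le\beta$. By (4),
$$\max\{1,\ \beta/d-4\sqrt\beta\}\le l\le\beta,\qquad2^{dl}\le\max\{2^d,\ B2^{-\sqrt{\log B}}\}.$$
In particular, $l\ge\beta/c$. The first $\lfloor T/\nu\rfloor$ cycles take at most $K$ iterations and contain at most $T$ frames. If we halt after stage $n$, Lemma 5 gives
$$\operatorname{dist}(\mathbf x,\mathcal X^*)\le c2^{-(n-1)l}.$$

By Lemma 5, there is a constant $B_*$ such that every message fits in one frame when $B\ge B_*$. In that case stage $n$ is completed in cycle $n$. Halting at $n=\lfloor T/\nu\rfloor$ gives $(n-1)l\ge(T/\nu-2)l$, which proves (5) for $T\ge c$.

If $B<B_*$, then $\beta\le c$ and each message needs at most $c$ frames. Each entry owns a frame every two cycles, so a stage lasts at most $c$ cycles. We can therefore complete $\lfloor T/c\rfloor$ stages within the first $\lfloor T/\nu\rfloor$ cycles. This gives the first bound in (5), and the second expression is negative for large $c$.

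*Part 3.* Now $B_n\to\infty$, so for large $n$ the messages of stage $n$ have at most $B_n$ bits. Stage $n$ cannot begin before cycle $n$. From some point on, each cycle therefore completes one stage.

Cycle $m$ ends at iteration $\nu(2^{m+1}-2)$. If iteration $K$ lies in cycle $m$, then $\log K-O(1)\le m\le\log(K+1)$. This bounds $T_K$ and shows that $\log K-O(1)$ stages are complete.

The set $Z$ is finite and $Q_h\to z^*$. Hence, for large $h$, the KKT point that Lemma 5 associates with $Q_h$ is $z^*$. Finally, (4) gives $h_n=(1/d-o(1))\,n\log n$, which proves the rate. ∎

### E. Proof of Theorem 2

We hide a path of a tree in the equilibrium. We then show that $\nu$ broadcasts normally uncover only one further node of this path, and that uncovering many extra nodes is exponentially unlikely.

Set $W=\lceil K/T\rceil$ and
$$B=\max\{b+\lceil\log W\rceil,\ B_0\},\quad\gamma=\sqrt{\log B},\quad n=\big\lceil(4B2^\gamma)^{1/d}\big\rceil,\quad q=n^d.$$
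Here $B_0$ depends only on $N$ and $d$, and is large enough that $\gamma\ge25N$ and $q\le2^B$. Also set
$$M=\lfloor T/\nu\rfloor+2,\qquad L=M+\lceil25NT/\gamma\rceil\le4T.$$

**Step 1: the games.** Consider the tree of words of length at most $L$ over the alphabet $\{0,\dots,N(n-1)\}^d$. Let $U$ be the set of words of length less than $L$. Player $i$ receives a table
$$X_i:U\to\{0,\dots,n-1\}^d.$$
All table entries are independent and uniform. The *true path* starts at the empty word $u_0$, and $u_{h+1}$ is obtained by appending the letter $\sum_iX_i(u_h)$ to $u_h$.

Fix a $C^\infty$ function $\chi$ that equals 1 on the unit ball and vanishes outside the ball of radius 2. Choose $c_\chi\ge1$ such that, for all $a$, the Hessian of $y\mapsto\langle a,y\rangle\chi(y)$ has norm at most $c_\chi\|a\|$. Put
$$r_h=(20c_\chi Nn\sqrt d)^{-h}.$$
Give the root the center $o_{u_0}=0$, and give the child $u\sigma$ of $u$ the center $o_{u\sigma}=o_u+5r_{|u|+1}\sigma$. Define
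$$P_i(y)=\sum_{u\in U}5Nr_{|u|+1}\,\langle X_i(u),y-o_u\rangle\,\chi\Big(\frac{y-o_u}{r_{|u|}}\Big).$$

Attach to each node $u$ the closed ball of radius $2r_{|u|}$ around $o_u$. The balls of the children of $u$ are disjoint and lie within distance $r_{|u|}/4$ of $o_u$. The Hessian of the term indexed by $u$ has norm at most $1/4$ and is supported on the shell $r_{|u|}\le\|y-o_u\|\le2r_{|u|}$. These shells are pairwise disjoint, so $\nabla P_i$ is $\frac14$-Lipschitz.

Take $\Omega_i=[-1,1]^d$ and $g(y)=y_{(1)}-2$, where $y_{(1)}$ is the first coordinate. Let
$$J_i(x,y)=\tfrac12\|x\|^2+\tfrac N2\|y\|^2-2NP_i(y).$$
Then $F_i(x,y)=x+y-2\nabla P_i(y)$, and Assumption 1 holds with $G=3/2$ and $\mu=1$. The map $F$ is $\frac52$-Lipschitz, and
$$\langle\Delta F,\Delta\mathbf x\rangle\ge\|\Delta\mathbf x\|^2-\tfrac12\|\Delta\bar x\|\sum_i\|\Delta x_i\|\ge\tfrac12\|\Delta\mathbf x\|^2.$$
The constraint never binds on $\Omega$, so the GNE is unique.

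At $y^*=o_{u_L}$ we have $\nabla P_i(y^*)=\sum_{h<L}5Nr_{h+1}X_i(u_h)$. These vectors have average $y^*$ and norm less than $1/3$. Hence the GNE is
$$x_i^*=2\nabla P_i(y^*)-y^*.\tag{8}$$

Next we verify (1). If $\rho=\rho(z)\le1/4$, then $\Pi_{\mathcal C}[y+p]$ is within $1/2$ of $\bar x$. It is therefore interior to $\mathcal C$ and equals $y+p$. Thus $\|p\|\le\rho$ and $\|\mathbf x-\Pi_\Omega[\mathbf x-F(\mathbf x)]\|\le4\sqrt N\rho$. For an $m$-strongly monotone, $G'$-Lipschitz map, the distance to the solution is at most $(1+G')/m$ times this residual [17, Thm. 2.3.3]. This gives (1) when $\rho\le1/4$, and boundedness of the domain gives it when $\rho>1/4$. All these games are therefore $\kappa_0$-regular for some $\kappa_0=\kappa_0(N,d,R)$.

Call a run *successful* if $\|x_{1,K}-x_1^*\|\le r_L$. Distinct leaves have centers more than $4r_L$ apart. For fixed $X_1$, their values in (8) are then more than $2r_L$ apart. Hence, given $X_1$ and $x_{1,K}$, at most one value of $u_L$ leads to success.

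The parameters satisfy $\log(1/r_1)\le\beta/d+c\sqrt\beta$ and $L\le T/\nu+3+cT/\sqrt\beta$. Therefore
$$\log(1/r_L)\le\frac{T\beta}{d\nu}+c\big(T\sqrt\beta+\beta\big).$$
By averaging, it suffices to fix the algorithm's random bits and prove, over the random tables, that
$$\mathbb P\{T_K\le T\text{ and success}\}\le2^{-T}.\tag{9}$$

**Step 2: removing silence.** Divide the first $K$ iterations into at most $T$ blocks of length $W$, the last possibly shorter. List the broadcasts of a run chronologically, breaking ties by sender. The *pattern* of the run records the sender $i_\tau$ and the block of each broadcast $\tau$. Block indices are nondecreasing, so there are at most $N^T\binom{2T}{T}\le(4N)^T$ patterns of length at most $T$.

Each pattern defines a protocol with a fixed order of speakers, which can be run on all tables. A message consists of a position in the prescribed block and a word, so it has at most $2^B$ values.

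At step $\tau$, player $i_\tau$ treats its neighbors' earlier messages as their complete broadcast record and runs the original algorithm on that record. If this is its $a$-th step, it sends the position and word of its $a$-th simulated broadcast. It sends a default value if the record is inconsistent or that broadcast does not occur in the prescribed block. At the end, player 1 computes $x_{1,K}$ in the same way.

Suppose that the original run has this pattern. By induction on $\tau$, the protocol reproduces it, because every broadcast at an earlier iteration is an earlier step. Thus (9) follows from a union bound once we show that each fixed-order protocol succeeds with probability at most $(8N)^{-T}$. Fix one pattern from now on.

**Step 3: levels.** Let $H_i(\tau)$ be the set of steps that have reached player $i$, directly or through relays, by the end of step $\tau$. Formally, $H_i(0)=\emptyset$, and
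$$H_i(\tau)=H_i(\tau-1)\cup H_{i_\tau}(\tau-1)\cup\{\tau\}$$
if $i$ is $i_\tau$ or one of its neighbors. Otherwise $H_i(\tau)=H_i(\tau-1)$.

Define the *levels* of players and steps recursively by
$$\operatorname{lev}_i(\tau)=1+\min_{j\ne i}\ \max\{\operatorname{lev}(\tau'):\tau'\in H_i(\tau),\ i_{\tau'}=j\},\qquad\operatorname{lev}(\tau)=\operatorname{lev}_{i_\tau}(\tau-1),$$
where $\max\emptyset=-1$. Levels depend only on the pattern. If $\tau'\in H_i(\tau)$, then $H_i(\tau)\supseteq H_{i_{\tau'}}(\tau'-1)\cup\{\tau'\}$, which gives $\operatorname{lev}_i(\tau)\ge\operatorname{lev}(\tau')$. So levels never decrease along a chain of relays.

**Lemma 6.** Every step has level less than $M$.

*Proof.* Let $\ell\ge1$, and suppose that some player attains a level above $\ell$. We show that at least $\nu$ steps have level $\ell$. The highest level $\ell_{\max}$ of a step then satisfies $(\ell_{\max}-1)\nu\le T$, as required.

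Stop at the first moment when some player $t$ has level above $\ell$. All steps so far have level at most $\ell$. Moreover, $t$ has been reached by a level-$\ell$ step of every other player. Call $s$ a *source* if, at some moment so far, it has level at least $\ell$ while $H_s$ contains no step of level $\ell$. A player that is first to attain level at least $\ell$ is a source.

We claim that, for every $v$, all sources other than $v$ lie in one component of $\mathcal G-v$. Suppose that sources $s,s'$ lie in different components. Let $e$ and $e'$ be the last steps of $v$ in $H_s$ and $H_{s'}$ at the moments that make them sources. By symmetry, assume $e'\le e$.

Everything that reaches $s$ from outside its component passes through $v$, and likewise for $s'$. Every player other than $v$ lies outside at least one of these two components. Hence $H_v(e-1)$ contains a step of level at least $\ell-1$ of every player other than $v$. So $e$ has level $\ell$, which contradicts $e\in H_s$. This proves the claim.

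Choose a source $s$ at maximal graph distance from $t$. Let $v\in D(s,t)$, and let $C$ be a component of $\mathcal G-v$ containing neither $s$ nor $t$. Then $C$ contains no source. For $v\ne s$, this follows from the claim. For $v=s$, it holds because a shortest path from any other source to $t$ avoids $s$.

Consider the first level-$\ell$ step made in $C$. Its sender is not a source, so it was previously reached by a level-$\ell$ step made outside $C$. Thus $v$ makes a level-$\ell$ step before any player in $C$ does. If $v\ne t$, a level-$\ell$ step made in $C$ must later reach $t$ through $v$, so $v$ makes a second one.

Every player other than $t$ therefore contributes one level-$\ell$ step, and every member of $D(s,t)$ contributes one more. The total is at least $N-1+|D(s,t)|\ge\nu$. ∎

**Step 4: exposing the tables.** We need the following form of the density-restoring partition of [15].

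**Lemma 7.** Let $S$ be a nonempty set of tables that agree on $I\subseteq U$. There is a partition of $S$ into parts $S^a$, with associated sets $V^a\subseteq U\setminus I$, such that:

1. The tables in $S^a$ agree on $V^a$.
2. For every $V\subseteq U\setminus(I\cup V^a)$, each assignment on $V$ occurs in at most a fraction $(2/q)^{|V|}$ of $S^a$.
3. With $p_a=|S^a|/|S|$ and $\xi_a=(q/2)^{|V^a|}p_a$, we have $\sum_ap_a\xi_a^{-1/2}\le2$.

*Proof.* Let $S'$ be the set of tables not yet assigned to a part. Choose a maximal $V^a\subseteq U\setminus I$, possibly empty, on which some assignment occurs in at least a fraction $(2/q)^{|V^a|}$ of $S'$. Let $S^a$ consist of the tables of $S'$ with that assignment. Remove it and repeat.

Maximality gives property 2. Also $\xi_a\ge\sum_{a'\ge a}p_{a'}$, so the sum in property 3 is at most $\int_0^1t^{-1/2}\,dt=2$. ∎

Fix one such partition for each pair $(S,I)$. We expose information in rounds $\ell=0,\dots,M-1$. Conditional on the exposed information, the tables will be uniform on a product $S_1\times\dots\times S_N$. We also maintain sets $I_i$ on which the tables in $S_i$ agree, and a known node $u_h$ of the true path. Initially $S_i$ contains all tables, $I_i=\emptyset$ and $h=0$.

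Round $\ell$ has three parts.

- **(a)** Expose the messages of level $\ell$ in order. Everything a sender received before its step has already been exposed. Each message therefore restricts only its sender's set.
- **(b)** For each $i$, expose the part of the partition of $(S_i,I_i)$ that contains $X_i$. Call its associated set $V_i$, and add $V_i$ to $I_i$. Put $\lambda_\ell=\sum_i|V_i|$.
- **(c)** If $h<L$, expose $X_1(u_h),\dots,X_N(u_h)$ and increase $h$ by one. Repeat while the subtree rooted at $u_h$ meets some $I_i$. Let $m_\ell$ be the total increase of $h$.

Let $\mathcal F_\ell$ be the information exposed before round $\ell$, and let $\mathcal F_M$ be the final information. At each of these moments, the subtree rooted at $u_h$ avoids all the sets $I_i$. By Lemma 6, $\mathcal F_M$ includes every message. We establish three estimates.

*First estimate: the rest of the path is hard to guess.* Suppose that part (c) exposes $X_i(u)$ with $u\notin I_i$, multiplying $|S_i|$ by $\zeta$. Record the factor $2/(q\zeta)$, whose conditional mean is at most 2. Let $\Gamma_{\ell+1}$ be the product of the factors recorded in round $\ell$, and let $\Gamma_0=1$. At most $NL$ factors are recorded in total, so
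$$\mathbb E\prod_{\ell=0}^M\Gamma_\ell\le2^{NL}.\tag{10}$$

Within one round, let $V$ be the set of exposed nodes outside $I_i$, and let $S_i$ and $S_i'$ be the sets before and after part (c). The factors of player $i$ multiply to $(2/q)^{|V|}|S_i|/|S_i'|$. By property 2, this is at least 1. It is therefore also at most $\Gamma_{\ell+1}$.

Now let $V'\subseteq U$ lie in the new subtree. Apply property 2 to $V\cup V'$. It shows that any assignment of $X_i$ on $V'$ has conditional probability at most $\Gamma_{\ell+1}(2/q)^{|V'|}$.

Write $X_{-j}$ for all tables except $X_j$. Given $X_{-j}$, prescribing the next $e$ letters of the path prescribes $e$ entries of $X_j$. Thus, if $h$ is the depth at $\mathcal F_\ell$, then for every player $j$ and node $u$,
$$\mathbb P\{u_{h+e}=u\mid\mathcal F_\ell,X_{-j}\}\le\Gamma_\ell(2/q)^e.\tag{11}$$

*Second estimate: few entries become fixed.* Put $\Lambda=\sum_\ell\lambda_\ell$ and
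$$\psi=\prod_i|S_i|\,(q/2)^{|I_i|}\,q^{-|U|}.$$
Initially $\psi=1$. At the end $\psi\le2^{-\Lambda}$, because $|S_i|\le q^{|U|-|I_i|}$.

An exposure in part (a) or (c) has at most $2^B$ outcomes. If their probabilities are $p_a$, it multiplies $\psi^{-1/2}$ by a factor with conditional mean $\sum_a\sqrt{p_a}\le2^{B/2}$. For an exposure in part (b), property 3 bounds this mean by $2\le2^{B/2}$.

There are at most $T+NL+NM$ exposures. Hence $\mathbb E\,2^{\Lambda/2}\le2^{B(T+NL+NM)/2}$, and Jensen's inequality gives
$$\mathbb E\,2^{\Lambda/B}\le2^{T+NL+NM}.\tag{12}$$

*Third estimate: advances by more than one node are rare.* For each $i$ and $\ell$, there is a player $j\ne i$, depending only on the pattern, such that $V_i$ is determined by $\mathcal F_\ell$ and $X_{-j}$.

If $i$ has no step of level $\ell$, any $j\ne i$ works. Otherwise let $\tau$ be its last such step. By the definition of levels, some $j\ne i$ has no step of level at least $\ell$ in $H_i(\tau-1)$. By induction on the steps, all messages in $H_i(\tau-1)\cup\{\tau\}$ are determined by $\mathcal F_\ell$ and $X_{-j}$. These messages determine how part (a) restricts $S_i$. The restricted set, $I_i$ and $X_i$ then determine $V_i$.

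For $\ell<M$, define
$$Y_\ell=\begin{cases}1,&m_\ell\le1,\\[2pt](q/4)^{m_\ell-1}/(\lambda_\ell\Gamma_\ell),&m_\ell\ge2.\end{cases}$$
Let $h$ be the depth at the start of the round. If $m_\ell=e+1\ge2$, the subtree rooted at $u_{h+e}$ meets some $V_i$, and $\lambda_\ell\ge|V_i|\ge1$. At most $|V_i|$ nodes of depth $h+e$ have a subtree that meets $V_i$. For each $i$, condition on the corresponding $X_{-j}$ and apply (11). This gives
$$\mathbb E[Y_\ell\mid\mathcal F_\ell]\le1+N\sum_{e\ge1}(q/4)^e(2/q)^e=N+1\le2^N.$$

Let $h_*=\sum_\ell m_\ell$ be the final depth, and put
$$Y_M=\mathbf 1_{\{\text{success}\}}\,(q/2)^{L-h_*}/\Gamma_M.$$
The output $x_{1,K}$ is determined by $\mathcal F_M$ and $X_1$. By Step 1, at most one leaf then leads to success. Applying (11) with $j=2$ gives $\mathbb E[Y_M\mid\mathcal F_M]\le1$. Consequently,
$$\mathbb E\prod_{\ell=0}^MY_\ell\le2^{NM}.\tag{13}$$

**Step 5: combining the estimates.** We have $2^{\lambda/B}\ge\lambda/B$, $\Gamma_\ell\ge1$ and $q\ge4B$. So every round satisfies
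$$Y_\ell\,\Gamma_\ell\,2^{\lambda_\ell/B}\ge\Big(\frac q{4B}\Big)^{m_\ell-1}.$$
On success, also $Y_M\Gamma_M\ge(q/4B)^{L-h_*}$. Multiplying these inequalities shows that, on success,
$$\Big(\prod_\ell Y_\ell\Big)\Big(\prod_\ell\Gamma_\ell\Big)2^{\Lambda/B}\ge\Big(\frac q{4B}\Big)^{L-M}\ge2^{\gamma(L-M)}\ge2^{25NT}.$$
Take cube roots and expectations, and apply Hölder's inequality with (10), (12) and (13). Since $M\le L\le4T$,
$$\mathbb P\{\text{success}\}^3\,2^{25NT}\le2^{T+2NL+2NM}\le2^{(1+16N)T}.$$
For $N\ge2$, this gives $\mathbb P\{\text{success}\}\le4^{-NT}\le(8N)^{-T}$. Summing over the at most $(4N)^T$ patterns proves (9), and hence Theorem 2. ∎
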